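# Iterated Belief Contraction in Dynamic Epistemic Logic: Axiomatizations and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli and Zhang axiomatize belief contraction by hedged announcements and, more generally, by event models that can add possibilities. Their languages describe only fixed finite sequences of updates. We extend their completeness theorem to programs that iterate updates. Call a finite set of event models *tame* if its sequences of events have finitely many executability conditions up to equivalence. We show that one finitary system is sound and strongly complete, and validity is decidable, whenever the iterated updates come from a tame set. One further infinitary rule gives completeness for unrestricted iteration. We then show that tameness is the exact boundary in two settings: hedged and standard announcements that leave some agent unmentioned, and event models that are all total or all deterministic and have two bystander agents. In both, validity for every set that is not tame is $\Pi^1_1$-complete. The same complexity arises with one agent and one fixed hedged announcement.

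## 1 Introduction

A hedged announcement tells its audience that $\varphi$ might be false. Belardinelli and Zhang [4] model it by giving each agent who believes $\varphi$ access to all $\neg\varphi$-worlds. They generalize this operation to event models that both add and remove edges, and prove that the resulting logics are completely axiomatized by the reduction systems HPAL and GDEL [4, Theorems 4.2 and 7.7]. They also show that contraction can fail, in the sense that an agent may still believe $\varphi$ afterwards. It is therefore natural to repeat an announcement until it has the intended effect. Their languages cannot express this, and they leave iteration for future work.

In this paper we add regular programs to their language and ask how far the completeness theorem extends. We allow arbitrary event models outside iterations and a finite set $\Sigma$ of event models inside them. Our results are the following.

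1. If $\Sigma$ is tame, the reduction axioms and the usual program axioms are strongly complete, and validity is decidable (Theorem 3.2). The iteration-free case confirms a conjecture of [4] about the composition axiom (Corollary 3.3). With an infinitary rule, the system is complete for all programs (Theorem 3.4).
2. Tameness can be checked one model at a time (Theorem 4.1). It holds for event models with propositional preconditions and for contractions on universal formulas.
3. If $\Sigma$ consists of announcements whose formulas omit some agent, then either $\Sigma$ is tame or validity is $\Pi^1_1$-complete. The same dichotomy holds for event models that are all total or all deterministic, given one bystander who sees which event occurs and another who does not (Theorem 5.2). In these settings, if any recursive axiomatization is complete, then ours is.
4. Iterating a single hedged announcement can give $\Pi^1_1$-completeness with only one agent (Theorem 5.6). With at least two agents, it is undecidable on which side of the dichotomy a given hedged announcement falls (Theorem 5.7).

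**Related literature.** Epistemic programs with iteration go back to Baltag and Moss [2]. Miller and Moss [10] proved that satisfiability is $\Sigma^1_1$-complete for several fragments of the logic of iterated standard announcements. Their proofs use specially chosen announcements, whereas our dichotomy must extract a computation from an arbitrary set that is not tame. We borrow from them the idea of measuring time by worlds that change at successive stages. The use of a fixed relation and time as the two axes of a grid comes from product logics [7].

On the positive side, Sadzik [12] proved stabilization results for standard event models with propositional preconditions. Yamada showed that if a single standard announcement stabilizes in finitely many steps on every model, then it does so within a uniform bound [14, Theorem 25]; see also [15]. Such uses of compactness are familiar from inductive definability [3]. Theorem 4.1 is in this spirit, but covers updates that copy worlds and need never stabilize. Li and Wang, as reported in [14, Section 1], axiomatize iterated public announcements over single-agent S5. Our infinitary rule uses Goldblatt's necessity forms [8], as is common for quantified announcements [1].

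Proofs that are only sketched in the text are given in full in the Appendix.

## 2 Generalized DEL with iteration

Fix a countably infinite set $At$ of atoms and a finite nonempty set $Ag$ of agents. *Static* formulas are built from $\top$ and atoms by $\neg$, $\wedge$, the belief modalities $B_a$ and the universal modality $\forall$. The duals are $\widetilde B_a$ and $\exists$. Formulas are interpreted in Kripke models $\mathcal M=(W,R,V)$ with arbitrary relations $R_a$.

We use the following standard facts [6]. The static logic is decidable. It is strongly complete for the static part of Table 1, and hence compact. Over finitely many atoms, there are finitely many inequivalent static formulas of any given modal depth.

Following [4], a *generalized event model* is a tuple $\mathcal E=(E,Q,Q^+,pre)$. Here $E$ is a finite nonempty set of events, $Q_a$ and $Q_a^+$ are relations on $E$, and $pre$ assigns a formula to each event. The product $\mathcal M\otimes\mathcal E$ consists of the pairs $(w,e)$ with $\mathcal M,w\vDash pre(e)$. It inherits its valuation from $\mathcal M$, and

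$$(w,e)\,R_a\,(v,f)\quad\text{iff}\quad eQ_a^+f,\ \text{ or both } wR_av \text{ and } eQ_af .$$

Products may be empty. A world is *eliminated* if it satisfies no precondition. We call $\mathcal E$ *total* if the disjunction of its preconditions is valid, and *deterministic* if its preconditions are pairwise inconsistent.

There are two kinds of *announcement* of a static formula $\varphi$. In both, every $Q_a$ is $E\times E$.

- The *standard announcement* $!\varphi$ has one event, with precondition $\varphi$, and $Q_a^+=\emptyset$.
- The *hedged announcement* $\div\varphi$ has events $(A,i)$ for $A\subseteq Ag$ and $i\in\{0,1\}$. The precondition of $(A,i)$ says that exactly the agents in $A$ believe $\varphi$, and that $\varphi$ has truth value $i$. We put $(A,i)\,Q_a^+\,(A',i')$ iff $a\in A$ and $i'=0$.

Announcements are deterministic, so we identify $(w,e)$ with $w$. Then $\div\varphi$ keeps all worlds and edges and adds an $a$-edge from each $B_a\varphi$-world to each $\neg\varphi$-world, as in [4, Proposition 7.4].

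The language $\mathcal L^*$ extends the static grammar with formulas $[\pi]\varphi$, where

$$\pi::=(\mathcal E,e)\mid\varphi?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*$$

and preconditions are previously constructed formulas. Programs denote relations between pointed models. The program $(\mathcal E,e)$ takes $(\mathcal M,w)$ to $(\mathcal M\otimes\mathcal E,(w,e))$ when $pre(e)$ holds at $w$. The other constructs are test, composition, union and reflexive transitive closure. The formula $[\pi]\varphi$ says that $\varphi$ holds at all $\pi$-successors, and $\langle\pi\rangle$ is the dual modality. As a program, $\mathcal E$ abbreviates $\bigcup_{e\in E}(\mathcal E,e)$.

**Example 2.1.** Bob repeats to Alice that $\varphi$ might be false for as long as she believes it. That he eventually stops is expressed by $\langle(B_a\varphi?;\div\varphi)^*\rangle\neg B_a\varphi$.

Throughout, $\Sigma$ is a finite set of generalized event models with static preconditions and disjoint sets of events. The language $\mathcal L_\Sigma$ consists of the formulas in which every starred program, wherever it occurs, is built from tests and events of members of $\Sigma$. It always contains the whole language of GDEL.

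For a word $u=\mathcal E_1\cdots\mathcal E_n$ over $\Sigma$, put $\mathcal M_u=\mathcal M\otimes\mathcal E_1\otimes\cdots\otimes\mathcal E_n$. A *history over $u$* is a sequence $\sigma=e_1\cdots e_n$ with $e_i$ in $\mathcal E_i$. We also read $\sigma$ as a program. Let $pre(\sigma)=\langle\sigma\rangle\top$, and let $W_\sigma$ be the extension of this formula in $\mathcal M$. The worlds of $\mathcal M_u$ are the pairs $(w,\sigma)$ with $\sigma$ over $u$ and $w\in W_\sigma$. We call $(w,\sigma)$ a *descendant* of $w$.

**Definition 2.2 (Tameness).** $\Sigma$ is *tame* if the formulas $pre(\sigma)$, for all histories $\sigma$, fall into finitely many classes under logical equivalence.

## 3 Two axiomatizations

Table 1 defines the finitary system $\mathsf{GDEL}^*$. Axioms A1–A5 are those of [4], and the program principles are those of dynamic logic [9]. The soundness proofs given there do not depend on the form of the formulas involved, so $\mathsf{GDEL}^*$ is sound for $\mathcal L^*$.

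| Name | Axiom or rule |
|---|---|
| Static | tautologies, K for $B_a$, S5 for $\forall$, and $\forall\varphi\to B_a\varphi$ |
| A1 | $[\mathcal E,e]p\leftrightarrow(pre(e)\to p)$ |
| A2 | $[\mathcal E,e]\neg\varphi\leftrightarrow(pre(e)\to\neg[\mathcal E,e]\varphi)$ |
| A3 | $[\mathcal E,e] (\varphi\wedge\psi)\leftrightarrow([\mathcal E,e]\varphi\wedge[\mathcal E,e]\psi)$ |
| A4 | $[\mathcal E,e]\forall\varphi\leftrightarrow(pre(e)\to\bigwedge_{f\in E}\forall[\mathcal E,f]\varphi)$ |
| A5 | $[\mathcal E,e]B_a\varphi\leftrightarrow(pre(e)\to\bigwedge_{eQ_a^+f}\forall[\mathcal E,f]\varphi\wedge\bigwedge_{eQ_af}B_a[\mathcal E,f]\varphi)$ |
| P1 | $[\psi?]\varphi\leftrightarrow(\psi\to\varphi)$ |
| P2 | $[\pi;\pi']\varphi\leftrightarrow[\pi][\pi']\varphi$ |
| P3 | $[\pi\cup\pi']\varphi\leftrightarrow([\pi]\varphi\wedge[\pi']\varphi)$ |
| P4 | $[\pi^*]\varphi\leftrightarrow(\varphi\wedge[\pi][\pi^*]\varphi)$ |
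| MP, Nec | modus ponens, and necessitation for each modality |
| Mon | from $\varphi\to\psi$ infer $[\pi]\varphi\to[\pi]\psi$ |
| Ind | from $\chi\to\varphi\wedge[\pi]\chi$ infer $\chi\to[\pi^*]\varphi$ |

*Table 1: The system $\mathsf{GDEL}^*$.*

We first show that the sets $W_\sigma$ determine the effect of any sequence of updates, at a modal depth that does not depend on the length of the sequence.

Extend $Q_a$ and $Q_a^+$ to histories over a common word, as in the composition of [4]. The empty history $\epsilon$ is $Q_a$-related but not $Q_a^+$-related to itself, and

- $\sigma e\,Q_a\,\tau f$ iff $\sigma Q_a\tau$ and $eQ_af$;
- $\sigma e\,Q_a^+\,\tau f$ iff $eQ_a^+f$, or both $\sigma Q_a^+\tau$ and $eQ_af$.

By induction on $u$, we have $(w,\sigma)R_a(v,\tau)$ in $\mathcal M_u$ iff $\sigma Q_a^+\tau$, or both $wR_av$ and $\sigma Q_a\tau$.

Take a new atom $v_\tau$ for each history $\tau$. For static $\psi$, define $\psi^\sigma$ by leaving $\top$, atoms and Boolean connectives unchanged and putting

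$$(\forall\psi)^\sigma=\bigwedge_\tau\forall(v_\tau\to\psi^\tau),\qquad (B_a\psi)^\sigma=\bigwedge_{\sigma Q_a^+\tau}\forall(v_\tau\to\psi^\tau)\wedge\bigwedge_{\sigma Q_a\tau}B_a(v_\tau\to\psi^\tau).$$

Here $\tau$ ranges over histories over the same word as $\sigma$. For a family $\gamma=(\gamma_\tau)$ of static formulas, $\psi^\sigma[\gamma]$ is the result of substituting each $\gamma_\tau$ for $v_\tau$.

**Lemma 3.1.** *Let $\psi$ be static.*

1. *If each $v_\tau$ is interpreted as $W_\tau$, then $\langle\sigma\rangle\psi$ and $v_\sigma\wedge\psi^\sigma$ have the same extension in $\mathcal M$. In particular, $v_\sigma\wedge pre(e)^\sigma$ defines $W_{\sigma e}$.*
2. *If $\gamma$ has finite range, the formulas $\psi^\sigma[\gamma]$ fall into finitely many equivalence classes.*
3. *If $\Sigma$ is tame, the formulas $\langle\sigma\rangle\psi$ fall into finitely many equivalence classes.*

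*Proof.* (1) Let $w\in W_\sigma$. By induction on $\psi$, using the description of $R_a$ above, $\mathcal M_u,(w,\sigma)\vDash\psi$ iff $\mathcal M,w\vDash\psi^\sigma$. We record a consequence, obtained by induction on length: each $pre(\sigma)$ is equivalent to a static formula that mentions only agents occurring in the preconditions of $\Sigma$.

(2) Identify $v_\tau$ with $v_{\tau'}$ whenever $\gamma_\tau=\gamma_{\tau'}$. The formulas $\psi^\sigma$ then use a fixed finite set of atoms, and their depth is at most that of $\psi$. So they fall into finitely many classes, and substitution preserves static equivalence.

(3) Choose $\gamma$ with finite range such that each $\gamma_\tau$ is equivalent to $pre(\tau)$, and apply (1) and (2). ∎

**Theorem 3.2.** *Let $\Sigma$ be tame. For each formula of $\mathcal L_\Sigma$ one can compute a static formula that is provably equivalent to it in $\mathsf{GDEL}^*$. Hence $\mathsf{GDEL}^*$ is strongly complete for $\mathcal L_\Sigma$, and validity in $\mathcal L_\Sigma$ is decidable.*

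*Proof.* Call a formula *reducible* if it is provably equivalent to a static one. We show by simultaneous induction on their construction that every formula of $\mathcal L_\Sigma$ is reducible, and that for every program $\pi$ of $\mathcal L_\Sigma$, the formula $[\pi]\psi$ is reducible for all static $\psi$. By Mon, the latter claim extends to all reducible $\psi$. This handles formulas $[\pi]\varphi$, and the static connectives are immediate.

For the events of an event model $\mathcal E$, the preconditions are reducible by hypothesis. We argue by a subsidiary induction on $\psi$, for all events at once, using Nec for $\top$ and A1–A5 otherwise. Tests, composition and union are handled by P1–P3.

For $\pi^*$, put $\chi_0=\top$ and $\chi_{n+1}=\psi\wedge[\pi]\chi_n$. Each $\chi_n$ is reducible by hypothesis. By P4 and Mon, $[\pi^*]\psi\to\chi_n$ is provable.

Let $\Xi$ consist of $\neg\psi$ and static equivalents of the tests of $\pi$. Semantically, $\neg\chi_n$ is a possibly infinite disjunction of formulas $\langle\alpha_1;\dots;\alpha_m\rangle\neg\psi$, where each $\alpha_i$ is an event from $\Sigma$ or a test of $\pi$. Events denote partial functions, so each disjunct is equivalent to a conjunction of formulas $\langle\sigma\rangle\xi$ with $\xi\in\Xi$. By Lemma 3.1(3), the $\chi_n$ therefore fall into finitely many equivalence classes.

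Each $\chi_{n+1}$ implies $\chi_n$, so $\chi_n\to\chi_{n+1}$ is valid for some $n$. This implication is provable by reducibility and static completeness. Ind then gives $\chi_n\to[\pi^*]\psi$, so $[\pi^*]\psi$ is reducible. Such an $n$ can be found by search, because the static logic is decidable.

Strong completeness and decidability now transfer from the static logic. ∎

The system GDEL has a composition axiom A6, and its authors conjecture that the rule RE of replacement of equivalents can take its place [4, Section 7]. The analogous exchange is known for public announcement logic [13].

**Corollary 3.3.** *GDEL with RE in place of A6 is sound and complete for the language of GDEL.*

*Proof.* RE is sound because truth and product update depend only on the extensions of formulas. For this language, the preceding proof uses only the static system, Nec, A1–A5, and the step from $\varphi\leftrightarrow\psi$ to $[\mathcal E,e]\varphi\leftrightarrow[\mathcal E,e]\psi$. That step is an instance of RE. ∎

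For unrestricted iteration we add one rule. *Necessity forms* are given by $\eta::=\sharp\mid\varphi\to\eta\mid B_a\eta\mid\forall\eta\mid[\mathcal E,e]\eta$, and $\eta(\psi)$ is the result of putting $\psi$ for $\sharp$. The system $\mathsf{GDEL}^\omega$ extends $\mathsf{GDEL}^*$ with

$$(\Omega)\qquad\text{from }\eta([\pi]^n\varphi)\text{ for all }n\in\mathbb N,\text{ infer }\eta([\pi^*]\varphi).$$

**Theorem 3.4.** *$\mathsf{GDEL}^\omega$ is sound and complete for $\mathcal L^*$. Validity in $\mathcal L^*$ is in $\Pi^1_1$.*

*Proof sketch.* We label worlds with maximal theories closed under $\Omega$. The canonical model has such a labelling, and A1–A5 transfer a labelling to every product. The truth lemma is then proved for all labelled models at once. ∎

## 4 Tame updates

Tameness asks for one finite list of conditions that serves in all models. It turns out to be enough that each model has its own finite list.

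**Theorem 4.1.** *$\Sigma$ is tame iff in every Kripke model there are only finitely many distinct sets $W_\sigma$.*

*Proof.* The forward direction is immediate. For the converse, fix a model $\mathcal M$. Choose a family $\gamma$ of static formulas with finite range such that $\gamma_\epsilon=\top$ and each $\gamma_\sigma$ defines $W_\sigma$ in $\mathcal M$. By Lemma 3.1(1), $\mathcal M$ satisfies all the formulas

$$\forall\big(\gamma_{\sigma e}\leftrightarrow(\gamma_\sigma\wedge pre(e)^\sigma[\gamma])\big).$$

By Lemma 3.1(2), only finitely many of these are inequivalent. Let $\delta_{\mathcal M}$ be a finite conjunction equivalent to all of them together. In *any* model of $\delta_{\mathcal M}$, the formula $\gamma_\sigma$ has the same extension as $pre(\sigma)$. This follows from Lemma 3.1(1) by induction on the length of $\sigma$.

Every model satisfies some $\delta_{\mathcal M}$, so the set of all $\neg\delta_{\mathcal M}$ is unsatisfiable. By compactness, some finite disjunction $\delta_1\vee\dots\vee\delta_m$ of these formulas is valid. Let $\gamma^1,\dots,\gamma^m$ be the corresponding families. Then $pre(\sigma)$ is equivalent to $\bigvee_j(\delta_j\wedge\gamma^j_\sigma)$, and there are finitely many such disjunctions. ∎

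For announcements there is a more concrete condition. A word of announcements is *effective* on $\mathcal M$ if each of its steps changes the current model. A set $\Sigma$ of announcements is *bounded* if there is a common bound, over all models, on the lengths of effective words.

Recall from [4] that $\varphi$ is *successful* if $\exists\neg\varphi\to[\div\varphi]\neg B_a\varphi$ is valid for every $a$. It is *universal* if it is built from literals by $\wedge$, $\vee$ and the $B_a$.

**Proposition 4.2.** *$\Sigma$ is tame in each of the following cases.*

1. *All its preconditions are propositional.*
2. *It is a bounded set of announcements.*
3. *It is $\{\div\varphi\}$ with $\varphi$ successful.*
4. *It consists of announcements $\div\varphi$ with $\varphi$ universal and $!\chi$ with $\chi$ propositional.*

*Proof.* In (1), $pre(\sigma)$ is equivalent to the conjunction of the preconditions of the events in $\sigma$.

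In (2), every $\mathcal M_u$ is reached by an effective word, so a given $\mathcal M$ has finitely many distinct updates $\mathcal M_u$. Each $W_\sigma$ is an intersection of extensions of preconditions in these models, so Theorem 4.1 applies.

In (3), no agent believes $\varphi$ anywhere after an effective step. So the bound is 1.

In (4), each $!\chi$ is effective at most once. After an effective $\div\varphi$, every world has a $\neg\varphi$-successor for every agent. Universal formulas stay false when edges are added, so $\div\varphi$ cannot be effective again until a world is eliminated. Hence $\Sigma$ is bounded. ∎

Case (1) includes the private hedged announcement of [4, Section 7]. Case (4) includes iterated revision by factual formulas, performed as $\div\neg\chi;\,!\chi$.

## 5 Limitations of finitary axiomatizations

**Definition 5.1 (Bystanders).** A *bystander* for $\Sigma$ is an agent $a$ who occurs in no precondition and has $Q_a^+=\emptyset$ in every member of $\Sigma$. A bystander is *informed* if $Q_a$ is always the identity, and *uninformed* if $Q_a$ is always $E\times E$.

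Bystanders have no influence on the sets $W_\sigma$, so adding them to an event model does not affect tameness.

### 5.1 The dichotomy

**Theorem 5.2.** *Suppose that one of the following holds.*

- *(A) $\Sigma$ consists of hedged or standard announcements, and some agent $c$ occurs in none of the announced formulas.*
- *(B) The members of $\Sigma$ are all total or all deterministic, and $\Sigma$ has an informed bystander $b$ and an uninformed bystander $c\neq b$.*

*If $\Sigma$ is tame, then $\mathsf{GDEL}^*$ is strongly complete for $\mathcal L_\Sigma$ and validity is decidable. Otherwise, validity in $\mathcal L_\Sigma$ is $\Pi^1_1$-complete and so has no recursive axiomatization. In case (A), $\Sigma$ is tame iff it is bounded.*

The proof has three steps. From a failure of tameness we obtain a clock. From the clock we build models that display arbitrary sequences of tape contents. Finally, a program checks that the displayed sequence is a computation.

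Let $\Theta$ be a finite set of static formulas in which $c$ does not occur. The *state* of a word $u$ in $\mathcal M$ is

$$s(u)=\{(w,\theta)\in W\times\Theta:\text{ some descendant of }w\text{ in }\mathcal M_u\text{ satisfies }\theta\}.$$

The *trace* of $u$ is the sequence of states of its prefixes, with consecutive repetitions deleted. A *clock* consists of such a set $\Theta$, a pointed model $(\mathcal M,w^*)$, and pairwise distinct states $s_0,s_1,\dots$. We require each $(s_0,\dots,s_n)$ to be the trace of some word during which no descendant of $w^*$ is eliminated.

**Lemma 5.3.** *If (A) holds and $\Sigma$ is unbounded, or (B) holds and $\Sigma$ is not tame, then $\Sigma$ has a clock.*

*Proof sketch.* Under (A), compactness gives an infinite effective run. A contraction joins each $B_a\varphi$-world to each $\neg\varphi$-world, so the same pair can never again play these roles. Hence states do not recur. Under (B), Theorem 4.1 gives one model with infinitely many sets $W_\sigma$. The informed bystander records which pairs of worlds these sets have separated so far. ∎

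Now let $c$ be any agent with $Q_c=E\times E$ throughout $\Sigma$. Fix a finite alphabet $\Delta$, an atom $k$, and static formulas $T_t$ for $t\in\Delta$. A *row* is a map $\rho:\mathbb N\to\Delta$. Let $\mathcal N$ be a model in which $k$ holds exactly at distinct worlds $x_0,x_1,\dots$. A word $u$ *shows* $\rho$ in $\mathcal N$ if, for all $i$:

- (D1) no descendant of $x_i$ is eliminated during $u$;
- (D2) in $\mathcal N_u$, the $k$-worlds that are $c$-accessible from a descendant of $x_i$ are exactly the descendants of $x_{i+1}$;
- (D3) in $\mathcal N_u$, a descendant of $x_i$ satisfies $T_t$ iff $t=\rho(i)$.

We say that $\Sigma$ *has a display* if, for some such $c$, one can compute $k$ and the $T_t$ from $\Delta$ with the following property. For every sequence of rows $\rho_0,\rho_1,\dots$ there is one model $\mathcal N$ such that, for each $n$, the successive prefixes of some word show $\rho_0,\dots,\rho_n$ in this order. The prefixes start with the empty word, and consecutive repetitions of a row are allowed.

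**Lemma 5.4.** *Under (A) or (B), if $\Sigma$ has a clock then it has a display.*

*Proof sketch.* We attach copies of $w^*$ to the clock and arrange their $c$-edges so that a fixed formula holds at the copy $y_{i,n}$ exactly when the state is $s_n$. The world $x_i$ reads $\rho_n(i)$ off this copy. ∎

**Lemma 5.5.** *If $\Sigma$ has a display, then validity in $\mathcal L_\Sigma$ is $\Pi^1_1$-hard.*

*Proof sketch.* A starred program permits only those updates that keep the displayed row or advance it by one step of a Turing machine. The machine reads an infinite input and checks that it codes a branch of a given tree. ∎

*Proof of Theorem 5.2.* The tame case is Theorem 3.2. Suppose $\Sigma$ is not tame. Under (A) it is unbounded, by Proposition 4.2(2). So in either case Lemmas 5.3–5.5 give hardness, and Theorem 3.4 gives the upper bound. Finally, under (A) the lemmas show that every unbounded $\Sigma$ has undecidable validity, and so is not tame. ∎

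### 5.2 A single hedged announcement

Let $p$ say that Alice's door is open. Bob may tell her "you might not believe that it is closed", which is $\div B_a\neg p$. Or he may tell her "you might believe that it is closed", which is $\div\widetilde B_ap$. The first announcement is tame by Proposition 4.2(4). The second is not, and here no spare agent is needed.

**Theorem 5.6.** *For $\Sigma=\{\div\widetilde B_ap\}$, validity in $\mathcal L_\Sigma$ is $\Pi^1_1$-complete, even if $Ag=\{a\}$.*

*Proof.* By Lemma 5.5 and Theorem 3.4, it suffices to give a display with $c=a$. Write $\varphi=\widetilde B_ap$, take distinct atoms $k,o,r_t$ other than $p$, and put

$$T_t=\widetilde B_a\big(r_t\wedge\widetilde B_a(o\wedge\varphi)\wedge\widetilde B_a(o\wedge\neg\varphi)\big).$$

Given rows $\rho_n$, let $\mathcal N$ be the following model, with $i,n\in\mathbb N$. Any other agents have empty relations.

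| World | True atom | $a$-successors |
|---|---|---|
| $z$ | $p$ | $z'$ |
| $z'$ | none | $z'$ |
| $d_0$ | $o$ | $z$ |
| $d_{n+1}$ | $o$ | $d_n$ |
| $y_{i,n}$ | $r_{\rho_n(i)}$ | $d_n,\ d_{n+1},\ z'$ |
| $x_i$ | $k$ | $x_{i+1},\ z'$, and all $y_{i,n}$ |

We claim that after $j$ announcements, only $d_1,\dots,d_j$ have gained $a$-edges, and $\varphi$ holds exactly at $d_0,\dots,d_j$. This is clear for $j=0$. Suppose it holds at stage $j$. Then every world other than $d_{j+1}$ has a $\neg\varphi$-successor, namely $z$, $z'$, or some $d_n$ with $n>j$. The world $d_{j+1}$ satisfies $B_a\varphi$. So it alone gains edges, one of them to $z$. This proves the claim.

Thus at stage $j$, the world $y_{i,n}$ satisfies $\widetilde B_a(o\wedge\varphi)\wedge\widetilde B_a(o\wedge\neg\varphi)$ iff $n=j$. The word of length $j$ therefore shows $\rho_j$. ∎

**Theorem 5.7.** *If $|Ag|\geq2$, it is undecidable, given a static $\psi$ mentioning only $a$, whether the validities of $\mathcal L_{\{\div\psi\}}$ are recursively axiomatizable.*

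*Proof.* By Theorem 5.2(A), the question is whether $\{\div\psi\}$ is bounded. It is undecidable whether a finite set $\Delta$ of tiles, with horizontal and vertical matching relations $Hor$ and $Ver$, tiles $\mathbb N\times\mathbb N$ [5].

Take $\varphi$ and $T_t$ from the preceding proof, and consider the conjunction of $\exists k$ with

$$\forall\Big(k\to\widetilde B_ak\wedge\bigvee_tT_t\wedge\bigwedge_{(t,t')\notin Hor}\big(T_t\to B_a(k\to\neg T_{t'})\big)\wedge\bigwedge_{(t,t')\notin Ver}\big(T_t\to[\div\varphi]\neg T_{t'}\big)\Big).$$

The reduction axioms of HPAL [4, Table 1] turn this into an equivalent static formula $ok$ that mentions only $a$. Put $\psi=\varphi\vee\neg ok$. The truth value of $ok$ is constant on each model. If it is true, $\div\psi$ acts as $\div\varphi$. If it is false, $\div\psi$ does nothing.

Suppose a tiling exists, and take $\mathcal N$ for its rows. Then $ok$ holds at every stage and every step is effective, so $\{\div\psi\}$ is unbounded.

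Conversely, suppose $n$ steps are effective on some model. Then $ok$ holds at stages $0,\dots,n-1$. Choose an infinite $a$-path of $k$-worlds at stage 0. Its edges persist. For each position on the path and each of these stages, choose a tile $t$ such that $T_t$ holds there. This tiles $\mathbb N\times\{0,\dots,n-1\}$. If this is possible for every $n$, König's lemma gives a tiling of $\mathbb N\times\mathbb N$. ∎

### 5.3 Arbitrary event models

Without totality or determinism, we can still show that tameness is the exact limit of strong completeness, provided there is an informed bystander.

**Theorem 5.8.** *If $\Sigma$ has an informed bystander $b$, the following are equivalent: (i) $\Sigma$ is tame; (ii) every formula of $\mathcal L_\Sigma$ has a static equivalent; (iii) $\mathsf{GDEL}^*$ is strongly complete for $\mathcal L_\Sigma$; (iv) $\mathcal L_\Sigma$ is compact.*

*Proof.* By Theorem 3.2, (i) implies (ii) and (iii). Each of these implies (iv). Suppose (i) fails, and let $\pi=\bigcup_{\mathcal E\in\Sigma}\mathcal E$. The set

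$$\{\langle\pi^*\rangle B_b\bot\}\cup\{[\pi]^j\widetilde B_b\top:j\in\mathbb N\}$$

is unsatisfiable. We show that it is finitely satisfiable.

By Theorem 4.1, some model has infinitely many sets $W_\sigma$. Given $n$, one of them lies outside the finite Boolean algebra generated by the $W_\tau$ with $|\tau|\le n$. So there are $x\in W_\sigma$ and $y\notin W_\sigma$ that lie in the same sets $W_\tau$ for $|\tau|\le n$. Replace $R_b$ by $\{(x,y)\}$, which changes no $W_\tau$. A descendant $(x,\tau)$ now has a $b$-successor iff $y\in W_\tau$. Hence $x$ satisfies $\langle\pi^*\rangle B_b\bot$, and also $[\pi]^j\widetilde B_b\top$ for all $j\le n$. ∎

## 6 Conclusion and future work

We have extended the completeness theorem for generalized DEL to iterated updates. A finitary system suffices for tame sets, and an infinitary one suffices in general. Under hypothesis (A) or (B), no recursive axiomatization exists beyond the tame case.

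We have not settled whether the dichotomy holds without spare agents. Nor have we settled it for sets whose members are neither all total nor all deterministic. There, a history that separates two worlds may later be eliminated, so the states used in our clock can recur. It also remains to determine the complexity of validity for tame sets, and what changes when the initial models are required to satisfy KD45 or S5.

## Appendix: Proofs

### Proof of Theorem 3.4

The rule $\Omega$ is sound because necessity forms commute semantically with arbitrary conjunctions.

A *theory* is a set of formulas that contains all theorems and is closed under MP and $\Omega$. It is *consistent* if it omits $\bot$, and *maximal* if it is consistent and contains each formula or its negation. If $\Gamma$ is a theory, then so are

$$\Gamma+\chi=\{\psi:\chi\to\psi\in\Gamma\},\quad B_a^{-1}\Gamma=\{\psi:B_a\psi\in\Gamma\},\quad\forall^{-1}\Gamma=\{\psi:\forall\psi\in\Gamma\}.$$

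Closure under $\Omega$ follows from the grammar of necessity forms. The theory $\Gamma+\chi$ includes $\Gamma\cup\{\chi\}$, and it is consistent iff $\neg\chi\notin\Gamma$.

Every consistent theory extends to a maximal one. Enumerate the formulas and the instances of $\Omega$, of which there are countably many, and build a chain of consistent theories using $+$. At a formula, add it or its negation. At an instance of $\Omega$ whose conclusion is absent, some premise is absent, and we add the negation of that premise. For each instance, the union contains the conclusion or the negation of a premise. So it is a maximal theory.

A *labelled model* is a Kripke model with a maximal theory $L(w)$ at each world such that, for all atoms $p$ and all $\psi\in\mathcal L^*$:

- $p\in L(w)$ iff $w\in V(p)$;
- $B_a\psi\in L(w)$ iff $\psi\in L(v)$ for all $v\in R_a(w)$;
- $\forall\psi\in L(w)$ iff $\psi\in L(v)$ for all $v$.

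Every maximal theory $\Gamma_0$ occurs as a label. Take as worlds the maximal theories that include $\forall^{-1}\Gamma_0$, each labelled by itself, with the canonical valuation. Put $\Gamma R_a\Gamma'$ iff $B_a^{-1}\Gamma\subseteq\Gamma'$. By S5, the worlds include $\Gamma_0$ and agree on all formulas $\forall\psi$. If $B_a\psi\notin\Gamma$, extend $B_a^{-1}\Gamma+\neg\psi$ to a maximal theory. It is a world by the axiom $\forall\varphi\to B_a\varphi$, and it is a successor of $\Gamma$ that omits $\psi$. The clause for $\forall$ is proved in the same way.

Call $\varphi$ *correct* if, in every labelled model, it is true at $w$ iff it belongs to $L(w)$. We prove by simultaneous induction that every formula is correct, and that for every program $\pi$, the formula $[\pi]\varphi$ is correct whenever $\varphi$ is. The static connectives are immediate, and P1–P3 handle tests, composition and union. For $\pi^*$, all $[\pi]^n\varphi$ are correct by hypothesis. By P4, Mon and $\Omega$, a label contains all of them iff it contains $[\pi^*]\varphi$.

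It remains to treat $(\mathcal E,e)$, where the preconditions of $\mathcal E$ are correct. If $pre(f)\notin L(v)$, then A2 puts $[\mathcal E,f]\neg\neg\psi$ in $L(v)$ for every $\psi$. By Mon, $[\mathcal E,f]\psi\in L(v)$. This settles the case in which the precondition fails.

Label $\mathcal M\otimes\mathcal E$ by $L(w,e)=\{\psi:[\mathcal E,e]\psi\in L(w)\}$. This set contains the theorems by Nec, and it respects $\neg$ and $\wedge$ by A2 and A3. It is closed under $\Omega$ because $[\mathcal E,e]\eta$ is a necessity form. So it is a maximal theory. The three labelling clauses follow from A1, A5 and A4, together with the observation about failed preconditions. Hence, for correct $\varphi$, we have $(w,e)\vDash\varphi$ iff $[\mathcal E,e]\varphi\in L(w)$. This completes the induction.

The negation of a non-theorem belongs to a maximal theory and is therefore satisfiable. This proves completeness. Finally, a formula is valid iff it belongs to every set that contains the axioms and is closed under the rules. This is a $\Pi^1_1$ condition. ∎

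### Proof of Lemma 5.3

*Case (A).* The announcement $!\varphi$ changes a model iff $\exists\neg\varphi$ holds. The announcement $\div\varphi$ changes it iff $\exists\neg\varphi\wedge\bigvee_a\exists B_a\varphi$ holds. So by the reduction axioms, for each word $u$ there is a static formula $\varepsilon_u$ saying that $u$ is effective and the current world survives it.

Only the last step of an effective word can empty the model. Since $\Sigma$ is unbounded, the words $u$ with satisfiable $\varepsilon_u$ thus form an infinite, finitely branching tree. Moreover, $\varepsilon_u$ implies $\varepsilon_{u'}$ for every prefix $u'$ of $u$. By König's lemma and compactness, there are a pointed model $(\mathcal M,w^*)$ and an infinite word such that every step is effective and $w^*$ is never eliminated.

Let $\Theta$ consist of $\top$ and the formulas $\varphi$ and $B_a\varphi$, for $\div\varphi\in\Sigma$ and $a\ne c$. Consider the states of the prefixes of the infinite word.

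*A state that has been left never recurs.* Since $c$ does not occur in $\Theta$, a step that changes the state either eliminates a world or adds an $a$-edge for some $a\neq c$. In the first case, the extension of $\top$ has shrunk permanently. In the second, the edge leads from a world $w$ satisfying $B_a\varphi$ to a world $v$ satisfying $\neg\varphi$. It persists while both worlds survive. If the old state recurred, both would be present with $w\vDash B_a\varphi$ and $v\vDash\neg\varphi$, which is impossible.

*The state changes infinitely often.* Otherwise, from some point on no world is eliminated, so all steps are hedged announcements. Then some $\div\varphi$ occurs twice while the state is constant. After its first occurrence, every world has, for every agent, a successor in the extension of $\neg\varphi$. This extension does not change, so the second occurrence is not effective, a contradiction.

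The successive states therefore form a clock.

*Case (B).* By Theorem 4.1, some model $\mathcal M$ has infinitely many sets $W_\sigma$. These sets are first-order definable. Passing to an elementary extension, we may assume that $\mathcal M$ is $\omega$-saturated.

Define $\mathcal M'$ on $W\times W$. The valuation and the relations of agents other than $b$ are the inverse images of those of $\mathcal M$ under the first projection. The only $b$-successor of $(x,y)$ is $(y,y)$. The projection preserves the truth of static formulas without $b$, so $(x,y)$ satisfies $pre(\sigma)$ iff $x\in W_\sigma$. Since $b$ is informed, a descendant $((x,y),\sigma)$ satisfies $B_b\bot$ iff $y\notin W_\sigma$.

With $\Theta=\{\top,B_b\bot\}$, the state of $u$ in $\mathcal M'$ can therefore be identified with the pair

$$D(u)=\bigcup_{\sigma\text{ over }u}W_\sigma,\qquad S(u)=\bigcup_{\sigma\text{ over }u}W_\sigma\times(W\setminus W_\sigma).$$

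*No trace repeats a state.* Clearly $D(u\mathcal E)\subseteq D(u)$. So it suffices to show that $D(u\mathcal E)=D(u)$ implies $S(u)\subseteq S(u\mathcal E)$. Let $x\in W_\sigma$ and $y\notin W_\sigma$, with $\sigma$ over $u$. Then $x\in W_{\sigma e}$ for some $e$ in $\mathcal E$. In the total case this is immediate. In the deterministic case it holds because $x\in D(u\mathcal E)$ and $\sigma$ is the only history over $u$ executable at $x$. Since $y\notin W_{\sigma e}$, we get $(x,y)\in S(u\mathcal E)$.

*There are infinitely many states.* Call $x$ and $y$ equivalent if neither $(x,y)$ nor $(y,x)$ is in $S(u)$. This gives a finite partition of $W$ that depends only on the state. Every $W_\sigma$ with $\sigma$ over $u$ is a union of its blocks. So each state accounts for only finitely many of the sets $W_\sigma$.

*Each state has finitely many possible next states.* Let $d$ bound the depth of the preconditions. By Lemma 3.1(1), each $W_{\sigma e}$ with $\sigma$ over $u$ is defined by a formula of depth at most $d$ from unions of blocks and the atoms in the preconditions. Only finitely many sets are so definable, and which they are depends only on the state. The next state is determined by the collection of sets $W_{\sigma e}$ that occur.

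The traces thus form an infinite, finitely branching tree. By König's lemma it has an infinite branch $(D_n,S_n)_{n\in\mathbb N}$, whose states are pairwise distinct.

In the total case no world is ever eliminated, so any $w^*$ will do. In the deterministic case, the $D_n$ are definable and decreasing. They are nonempty, since an empty model cannot change its state. By saturation some $x$ lies in all of them. The world $w^*=(x,x)$ then has exactly one descendant at each stage of any word whose trace lies on the branch, so no descendant of it is eliminated. ∎

### Proof of Lemma 5.4

Fix a clock. Call an atom *old* if it occurs in $\Sigma$ or $\Theta$. Take distinct fresh atoms $k,o,r_t,q_\theta^+,q_\theta^-$ for $t\in\Delta$ and $\theta\in\Theta$, and put

$$now=\bigwedge_{\theta\in\Theta}B_c\Big(\big(q^+_\theta\to\widetilde B_c(o\wedge\theta)\big)\wedge\big(q^-_\theta\to\neg\widetilde B_c(o\wedge\theta)\big)\Big),\qquad T_t=\widetilde B_c(r_t\wedge now).$$

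Given rows $\rho_n$, define a model $\mathcal N$ and a map $h$ from $\mathcal N$ onto $\mathcal M$ as follows, for $w\in W$, $i,n\in\mathbb N$ and $\theta\in\Theta$. Every world of $\mathcal N$ has a $c$-edge to every world of $W$, in addition to the edges listed.

| World | Image under $h$ | True fresh atom | Further $c$-successors |
|---|---|---|---|
| $w$ | $w$ | none | none |
| $w^\circ$ | $w$ | $o$ | none |
| $z_{n,w,\theta}$ | $w^*$ | $q^+_\theta$ if $(w,\theta)\in s_n$, otherwise $q^-_\theta$ | $w^\circ$ |
| $y_{i,n}$ | $w^*$ | $r_{\rho_n(i)}$ | $z_{n,w,\theta}$ for all $w,\theta$ |
| $x_i$ | $w^*$ | $k$ | $x_{i+1}$, and $y_{i,n}$ for all $n$ |

The old atoms and the relations $R_a$ for $a\ne c$ are the inverse images under $h$ of those of $\mathcal M$.

We claim that for every word $u$ there is a map $h_u:\mathcal N_u\to\mathcal M_u$ such that:

1. $h_u$ maps the descendants of each world $x$ onto the descendants of $h(x)$;
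2. the old atoms and the relations $R_a$ for $a\neq c$ are inverse images under $h_u$;
3. a descendant of $x$ has a $c$-edge to a descendant of $y$ iff $xR_cy$ in $\mathcal N$.

By (1), $h_u$ is surjective. With (2), it follows that $h_u$ preserves and reflects the truth of static formulas that use only old atoms and do not mention $c$.

The claim holds for the empty word. Assume it for $u$, and let $\mathcal E\in\Sigma$. If (B) holds or $\mathcal E$ is a standard announcement, then $c$ is an uninformed bystander for $\mathcal E$. Preconditions have the same truth value at $y$ and $h_u(y)$, so $h_{u\mathcal E}(y,e)=(h_u(y),e)$ satisfies (1)–(3).

Otherwise $\mathcal E=\div\varphi$, and we keep the same map. The formulas $\varphi$ and $B_a\varphi$ for $a\neq c$ have the same truth value at $y$ and $h_u(y)$, so (2) persists. Every world of $\mathcal N_u$ has $c$-edges to all descendants of worlds of $W$, and their images cover $\mathcal M_u$. So if $B_c\varphi$ holds anywhere in $\mathcal N_u$, then $\varphi$ holds everywhere. Hence no $c$-edge is added, and (3) persists. This proves the claim.

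Now let $u$ be a word during which no descendant of $w^*$ is eliminated. Then no descendant of any $x_i$, $y_{i,n}$ or $z_{n,w,\theta}$ is eliminated either. This gives (D1), and (3) gives (D2).

A descendant of $z_{n,w,\theta}$ satisfies $\widetilde B_c(o\wedge\theta)$ iff $(w,\theta)\in s(u)$. So a descendant of $y_{i,n}$ satisfies $now$ iff $s(u)=s_n$. As the $s_n$ are distinct, $s(u)=s_n$ implies (D3) for $\rho_n$. The words supplied by the clock therefore witness a display. ∎

### Proof of Lemma 5.5

It is $\Sigma^1_1$-hard to decide whether a primitive recursive tree of finite sequences of natural numbers has an infinite branch [11, Chapter 16]. We reduce this problem to satisfiability in $\mathcal L_\Sigma$.

From a tree, construct a deterministic Turing machine with tape cells $1,2,\dots$ and several tracks. It starts on cell 1, with an infinite binary input $X$ on cells $2,3,\dots$. For $j=1,2,\dots$ in turn, it searches for a prefix $0^{n_1}1\cdots0^{n_j}1$ of $X$, checks that $(n_1,\dots,n_j)$ is in the tree, and marks cell $j$. If a check fails, it runs forever without marking another cell. The tree has an infinite branch iff, for some $X$, every cell is eventually marked.

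Code the configurations in the usual way as rows $\rho_n^X$ over a finite alphabet $\Delta$. A border symbol $\#$ occurs at position 0 and nowhere else. Initially, position 1 holds a fixed symbol $t_0$, and the later positions hold $X$, written in a two-letter alphabet $I\subseteq\Delta$. There is a function $g:\Delta^3\to\Delta$ with

$$\rho^X_{n+1}(i+1)=g\big(\rho^X_n(i),\rho^X_n(i+1),\rho^X_n(i+2)\big).$$

Let $H\subseteq\Delta$ be the set of marked symbols. Abbreviate $B_c(k\to\psi)$ by $\Box\psi$ and $\widetilde B_c(k\wedge\psi)$ by $\Diamond\psi$. For $\mathcal E\in\Sigma$, put

$$\begin{aligned}
safe_{\mathcal E}&=\forall(k\to\langle\mathcal E\rangle\top),\\
stay_{\mathcal E}&=\bigwedge_t\forall(k\wedge T_t\to[\mathcal E]T_t),\\
next_{\mathcal E}&=\forall(k\wedge T_\#\to[\mathcal E]T_\#)\wedge\bigwedge_{t,t',t''}\forall\big(k\wedge T_t\to\Box(T_{t'}\wedge\Diamond T_{t''}\to[\mathcal E]T_{g(t,t',t'')})\big).
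\end{aligned}$$

Let $\pi=\bigcup_{\mathcal E\in\Sigma}\big((safe_{\mathcal E}\wedge(stay_{\mathcal E}\vee next_{\mathcal E}))?;\mathcal E\big)$, and let $\Phi\in\mathcal L_\Sigma$ be

$$k\wedge T_\#\wedge\Box T_{t_0}\wedge\forall\Big(k\to\Diamond\top\wedge\Box\Box\bigvee_{t\in I}T_t\wedge\Box\langle\pi^*\rangle\bigwedge_{t\notin H}\neg T_t\Big).$$

We show that $\Phi$ is satisfiable iff every cell is marked on some input.

Suppose every cell is marked on input $X$, and let $\mathcal N$ display the rows $\rho_n^X$. The empty word shows $\rho_0^X$, which verifies at $x_0$ all parts of $\Phi$ except the starred one. Given $i\geq1$, choose $n$ with $\rho_n^X(i)\in H$ and a word whose prefixes show $\rho_0^X,\dots,\rho_n^X$. Before each step $\mathcal E$ of this word, $safe_{\mathcal E}$ holds by (D1), and $stay_{\mathcal E}$ or $next_{\mathcal E}$ holds by (D2) and (D3). Following descendants of $x_i$ gives a $\pi^*$-path that ends at a world satisfying $\bigwedge_{t\notin H}\neg T_t$. So $\mathcal N,x_0\vDash\Phi$.

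Conversely, let $\mathcal N,x_0\vDash\Phi$ for an arbitrary model $\mathcal N$. Choose a path $x_0R_cx_1R_c\cdots$ of $k$-worlds, not necessarily distinct. For each $i\geq2$, choose $t\in I$ such that $T_t$ holds at $x_i$. These choices define an input $X$, and each $x_i$ satisfies $T_{\rho_0^X(i)}$.

We claim that whenever a $\pi^*$-path leads from a world of $\mathcal N$ into $\mathcal N_u$, there is an $n$ such that, for all $i$:

- $x_i$ has a descendant in $\mathcal N_u$;
- each descendant of $x_i$ has a $c$-edge to each descendant of $x_{i+1}$;
- each descendant of $x_i$ satisfies $T_{\rho_n^X(i)}$.

We argue by induction on the path. The tests of $\pi$ are global, so they constrain all $k$-worlds. The first property is maintained by $safe_{\mathcal E}$, and the second by $Q_c=E\times E$. If $stay_{\mathcal E}$ holds, the third is maintained with the same $n$. If $next_{\mathcal E}$ holds, it is maintained with $n+1$. For position 0 this is the clause for $\#$. For position $i+1$, apply the other clause to any descendant of $x_i$, the given descendant of $x_{i+1}$, and any descendant of $x_{i+2}$.

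For each $i\geq1$, the formula $\Phi$ provides a $\pi^*$-path from $x_i$ to a descendant that satisfies no $T_t$ with $t\notin H$. By the claim, $\rho_n^X(i)\in H$ for some $n$. So every cell is marked on input $X$. ∎
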